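# Synaptic timing decides whether covariances determine mean-field response functions in subsampled neural networks

Claude

*Autonomous unpublished manuscript*

The response of one neuron to a forced spike in another is a causal quantity, whereas their spike train covariance also reflects shared input from unrecorded cells. We determine when the response can nevertheless be recovered from covariances. We work in mean-field theory with Gaussian fluctuations, with any finite number of hidden neurons and with synaptic filters that are cascades of exponentials, possibly delayed. Covariances determine responses for all stable weights if and only if chains of synapses with equal total delay always have equal temporal shape. This fails for the undelayed alpha function: two networks can share all recorded covariances and inferred filters while influence runs in opposite directions. If all synapses share one filter with any positive delay, the response is an explicit linear functional of the pair's cross-spectrum. When this filter is known and has $k$ time constants, and the normalized weight matrix has norm at most $g<1$, the minimax error from a Gaussian recording of duration $T$ is $g^{[1+o(1)]\ln T/(2k\ln\ln T)}$. The criterion also holds, without approximation, for excitatory linear Hawkes networks.

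## I. INTRODUCTION

Predicting how a circuit will react to a perturbation is one of the main reasons for measuring its connectivity. The relevant quantity is the linear response function, the change in the firing rate of neuron $i$ after a spike is forced in neuron $j$. It sums over all synaptic paths from $j$ to $i$, and in a typical recording nearly all of these paths run through hidden neurons. In equilibrium this would not matter, because the fluctuation-dissipation theorem gives the response from the covariance of the two variables concerned [1]. Neural networks are not in equilibrium.

Liang and Brinkman [2] showed that, within a Gaussian mean-field theory, the synaptic filters inferred from a subsampled network depend on the network only through the recorded rates and covariances. They concluded that response functions are out of reach of such inference. Their argument does not exclude that the covariances themselves encode the response. We therefore ask: for which synaptic filters does a subsampled network obey a fluctuation-response relation that holds whatever the hidden circuit is?

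Earlier work settles neighboring cases. In a fully recorded linear Hawkes network the covariances determine all filters, and hence all responses [3,4]. Fluctuation-response relations are known for specified spiking models [5,6]. With hidden variables, correlations can give wrong responses [7], and a common signal can reproduce the spectrum of mutual excitation exactly [3,8]. Direct couplings and graph distances can be recovered from partial measurements of symmetrically coupled systems [9]. Closest to our work, Wakhloo and Mizera [10] observe that longer paths decay faster with frequency. They use this to extract the monosynaptic connection of a recorded pair in large nonlinear networks. We use the same ordering by frequency, in a narrower model. It does not by itself give the response, because a chain of two or more synapses decays at the same rate as a common input with the same total number of synapses.

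We show that delays can separate these contributions at every path length. For mean-field networks with cascade filters we find a necessary and sufficient condition for this separation. For a single delayed filter we give the fluctuation-response relation explicitly and find the optimal rate at which the response can be estimated.

Section II defines the model and states the results, and Sec. III discusses their scope. The proofs are in the Appendices.

## II. RESULTS

### A. Model definition

As in Ref. [2], neuron $i$ of a finite network fires with conditional rate $\phi(\mu_i+\sum_j J_{ij}*\dot n_j)$, where $\dot n_j$ is the spike train of neuron $j$. All couplings, including self-couplings, are built from a finite list of filters, $J_{ij}(t)=\sum_c\mathcal J^{(c)}_{ij}h_c(t)$. The filters have Laplace transforms

$$h_c(s)=\frac{e^{-sd_c}}{B_c(s)},\qquad B_c(s)=\prod_{l=1}^{k_c}(1+\tau_{cl}s),\tag{1}$$

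with $d_c\ge0$, $k_c\ge1$, and $\tau_{cl}>0$. This family includes exponentials, alpha functions, and differences of exponentials. The simulations of Ref. [2] use a single filter with $d=0$ and $B(s)=(1+\tau s)^2$.

Let $r_i$ and $\phi_i'$ be the mean-field rates and gains, $\Delta_{ij}$ the response functions, and $C_{ij}$ the covariances. We treat the rates of recorded neurons as known and normalize

$$(A_c)_{ij}=\phi_i'\mathcal J^{(c)}_{ij}\sqrt{r_j/r_i},\qquad D_{ij}=\Delta_{ij}\sqrt{r_j/r_i},\qquad S_{ij}=C_{ij}/\sqrt{r_ir_j}.$$

The mean-field theory with Gaussian fluctuations [2,11] then reads

$$D(s)=\Big[I-\sum_ch_c(s)A_c\Big]^{-1},\qquad S(\omega)=D(\mathrm i\omega)D(-\mathrm i\omega)^{\mathsf T}.\tag{2}$$

A network is *stable* if the inverse exists for all $\operatorname{Re}s\ge0$. Arbitrary real matrices $A_c$ occur in this model: take $\phi=\exp$, unit rates, and $\mu_i=-\sum_{c,j}(A_c)_{ij}$. All our results concern Eq. (2). It is exact for linear Hawkes networks, which have $\phi(x)=x$, nonnegative weights, and positive baselines [3].

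In the same theory the inferred filters $\hat J$ solve a Wiener-Hopf equation, Eq. (14) of Ref. [2]. Its unique causal solution factorizes the recorded block of $S$ as $(I-\hat A)^{-1}[(I-\hat A)^{-1}]^\dagger$, where $\hat A_{ij}=\sqrt{r_ir_j}\,\hat J_{ij}$ [4,8]. The inferred filters and the recorded covariances therefore carry the same information.

We introduce variables $z=(z_c)$ and $w=(w_c)$ and write the usual path expansion [12,13] as

$$F_{ij}(z,w)=\Big[\Big(I-\sum_cz_cA_c\Big)^{-1}\Big(I-\sum_cw_cA_c^{\mathsf T}\Big)^{-1}\Big]_{ij}=\sum_{\alpha,\beta}F_{\alpha\beta}\,z^\alpha w^\beta.\tag{3}$$

The multi-index $\alpha$ counts the synapses of each type in a chain ending at $i$. The multi-index $\beta$ does the same for a chain from the same source ending at $j$. With $h=(h_c)$,

$$S_{ij}(\omega)=F_{ij}\big(h(\mathrm i\omega),h(-\mathrm i\omega)\big),\qquad D_{ij}(s)=F_{ij}\big(h(s),0\big).\tag{4}$$

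Thus the covariance and the response are the values of one function on two different curves.

### B. Infinite recordings

#### 1. Responses are determined when the delay of a chain fixes its shape

A chain $\alpha$ has total delay $\alpha\cdot d=\sum_c\alpha_cd_c$ and shape $1/B^\alpha$, where $B^\alpha=\prod_cB_c^{\alpha_c}$. The condition that decides our question is

$$\alpha\cdot d=\beta\cdot d\quad\Longrightarrow\quad B^\alpha=B^\beta\qquad\text{for all multi-indices }\alpha,\beta\ge0.\tag{5}$$

The empty chain is included, so Eq. (5) requires all delays to be positive. It holds for a single filter with $d>0$, and for any list with rationally independent delays. It fails if two different filters have the same delay.

**Result 1.** *Consider two stable networks, each with its own size, weights, and list of filters, and suppose that each list satisfies Eq. (5). If a pair of neurons has the same cross-spectrum $S_{ij}$ in both networks, then it has the same response function $D_{ij}$.*

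Only the two neurons need to be recorded, and the filters need not be known. The mechanism is that a chain leaves a singularity in the covariance at a lag equal to its delay. Common inputs also leave singularities at that lag, but under Eq. (5) these are strictly weaker. The proof is in Appendix A.

#### 2. Otherwise even the direction of influence is undetermined

**Result 2.** *Suppose that a list of filters violates Eq. (5), and that neurons 1 and 2 are recorded. The following networks can be built from this list.*

*(a) There are two stable networks with signed weights, the same recorded rates, and the same recorded covariances, with $S_{12}\equiv0$. In the first, $D_{12}\not\equiv0$ and $D_{21}\equiv0$. In the second, the reverse holds.*

*(b) There are two feedforward excitatory linear Hawkes networks with the same recorded rates and covariances but different $D_{12}$.*

In (a) the inferred cross-coupling filters vanish identically. Results 1 and 2 together show that Eq. (5) is necessary and sufficient, both for signed mean-field networks and for linear Hawkes networks.

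For the undelayed alpha function, the obstruction is that $z=(1+\tau s)^{-2}$ and $w=(1-\tau s)^{-2}$ satisfy

$$(z-w)^2-8zw(z+w)+16z^2w^2=0.\tag{6}$$

By Eq. (4), adding this polynomial to $F_{12}$ leaves the covariance unchanged but adds the disynaptic term $h^2$ to the response. Appendices B and C show that such polynomials are realized by actual networks. The full response is thus indeed unrecoverable from covariances for the filter of Ref. [2], but it becomes recoverable when that filter is given any positive delay.

#### 3. An explicit fluctuation-response relation

For the rest of Sec. II we take a single known filter with $d>0$ and $k$ time constants. The response is

$$D_{ij}(t)=\delta_{ij}\delta(t)+\sum_{1\le p\le t/d}W_p\,h^{*p}(t),\qquad W_p=(A^p)_{ij},\tag{7}$$

where $h^{*p}$ is the $p$-fold convolution. The number $W_p$ is the total weight of all paths of length $p$ from $j$ to $i$, recorded or hidden.

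For $\omega\ge0$ write $h(\mathrm i\omega)=\rho\,e^{-\mathrm i\theta}$, where $\theta=\omega d+\sum_l\arctan(\tau_l\omega)$. The phase increases without bound, so we may regard $\omega$ and $\rho$ as functions of $\theta$. For $0\le\theta<2\pi$, let $\Pi_{n,\theta}(x)$ be the polynomial of degree less than $n$ through the points

$$\big(\rho(\theta+2\pi m),\;S_{ij}(\omega(\theta+2\pi m))\big),\qquad m=n,\dots,2n-1.$$

With $[x^p]$ denoting the coefficient of $x^p$, define

$$L_{n,p}[S_{ij}]=\int_0^{2\pi}\frac{\mathrm d\theta}{2\pi}\,e^{\mathrm ip\theta}\,[x^p]\,\Pi_{n,\theta}(x).\tag{8}$$

This is a linear functional of the cross-spectrum on a bounded frequency band, and it depends only on the filter.

**Result 3.** *For every stable network with this filter and every $p\ge1$, we have $W_p=\lim_{n\to\infty}L_{n,p}[S_{ij}]$. More precisely, there are constants $K$ and $n_0$, depending only on $h$ and on an upper bound for the operator norm $\|A\|$, such that*

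$$\big|L_{n,p}[S_{ij}]-W_p\big|\le K^n\,n^{-k(n-p)}\qquad(n\ge n_0,\ 1\le p<n).\tag{9}$$

Equations (7) and (8) form the fluctuation-response relation. They assume neither weak coupling nor symmetric weights. The proof is in Appendix D.

### C. Finite recordings

Suppose that the normalized fluctuations $\xi_i=(\dot n_i-r_i)/\sqrt{r_i}$ of neurons 1 and 2 are observed for a time $T$. Following Ref. [2], we take them to be a centered stationary Gaussian process with spectrum given by Eq. (2). For $0<g<1$ define the minimax error

$$\mathcal E(T)=\inf_{\hat D}\ \sup_{\|A\|\le g}\ \Big\langle\int_0^\infty\mathrm dt\,\big|\hat D_{12}(t)-D_{12}(t)\big|\Big\rangle .\tag{10}$$

The infimum is over all estimators, and the supremum is over networks of all finite sizes.

**Result 4.** *For a fixed known filter with $d>0$ and $k$ time constants, and fixed $0<g<1$,*

$$\mathcal E(T)=g^{[1+o(1)]\,n_T},\qquad n_T=\frac{\ln T}{2k\ln\ln T},\qquad T\to\infty.\tag{11}$$

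*The rate is attained by applying Eq. (8) to an empirical cross-spectrum. The lower bound holds even if only the time integral of $D_{12}$ is to be estimated.*

In other words, a recording of duration $T$ resolves paths of up to about $n_T$ synapses, and longer paths can be concealed by common input. The error tends to zero faster than every power of $1/\ln T$ but more slowly than every power of $1/T$. For the delayed alpha function, accuracy $\varepsilon$ requires

$$\ln T=[4+o(1)]\,\frac{\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}{\ln(1/g)}.$$

The delay must be positive, yet its value does not enter the leading exponent. Appendix E proves the upper bound and Appendix F the lower bound.

## III. DISCUSSION AND FUTURE DIRECTIONS

Within mean-field theory, subsampling does not by itself remove the response functions from spontaneous activity. When Eq. (5) holds, the covariance of a pair encodes its whole response, including all paths through hidden neurons. The inferred filters then encode it too, however closely they resemble the covariances.

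This information is fragile in two ways. First, Eq. (5) is violated by common modeling choices, such as an undelayed self-history filter, or excitatory and inhibitory synapses with equal delays and different time constants. Second, even for a single delayed filter, no estimator converges at a power-law rate uniformly over hidden circuits. Both facts support the case for perturbation experiments made in Ref. [2].

Results 2 and 4 are worst-case statements, and restricted classes of circuits may be easier. The $o(1)$ in Eq. (11) is not uniform as $d\to0$, and the crossover remains to be described. Finally, our negative results concern covariances and Gaussian data. Higher cumulants can distinguish some mechanisms with equal spectra [8], and we do not know whether they improve the rate in Eq. (11) for genuine spike trains.

## APPENDIX A: READING THE RESPONSE FROM THE HIGH-FREQUENCY EXPANSION

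We prove Result 1 by constructing $D_{ij}$ from $S_{ij}$ alone.

The sum of $|F_{\alpha\beta}|$ over $|\alpha|+|\beta|=l$ is at most $(l+1)(\sum_c\|A_c\|)^l$, and $h_c(\mathrm i\omega)=O(1/\omega)$. Hence Eq. (3) gives, for $s=\mathrm i\omega$ and $\omega\to\infty$, an asymptotic expansion to all orders:

$$S_{ij}\sim\sum_te^{-st}\sigma_t(s),\qquad\sigma_t(s)=\sum_{(\alpha-\beta)\cdot d=t}\frac{F_{\alpha\beta}}{B^\alpha(s)B^\beta(-s)}.\tag{A1}$$

Each $\sigma_t$ is a power series in $1/s$, and only finitely many $t$ contribute at each order. A finite sum $\sum_ta_te^{-\mathrm i\omega t}$ that tends to zero has all $a_t=0$, since its mean square is $\sum_t|a_t|^2$. By induction on the order, $S_{ij}$ determines every $\sigma_t$.

If $(\alpha,\beta)$ and $(\alpha',\beta')$ contribute to the same $t$, then $(\alpha+\beta')\cdot d=(\alpha'+\beta)\cdot d$. By Eq. (5), the rational function $\varrho_t=B^\beta/B^\alpha$ therefore depends only on $t$, and

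$$\sigma_t(s)=\varrho_t(s)f_t(s),\qquad f_t(s)=\sum_{(\alpha-\beta)\cdot d=t}\frac{F_{\alpha\beta}}{B^\beta(s)B^\beta(-s)}.$$

The series $f_t$ is even in $s$. Its constant term comes from $\beta=0$, so $f_t(\infty)=\sum_{\alpha\cdot d=t}F_{\alpha0}$. For large real $s$ it follows that

$$D_{ij}(s)=\sum_\alpha F_{\alpha0}\,h(s)^\alpha=\sum_te^{-st}\varrho_t(s)f_t(\infty).\tag{A2}$$

If $\sigma_t=0$, the corresponding term of Eq. (A2) vanishes. Otherwise, since $f_t$ is even,

$$\sigma_t(s)/\sigma_t(-s)=\varrho_t(s)/\varrho_t(-s).$$

All zeros and poles of $\varrho_t$ are negative and $\varrho_t(0)=1$, so this ratio determines $\varrho_t$. Then $f_t=\sigma_t/\varrho_t$ is determined as well. Every term of Eq. (A2) is thus fixed by $S_{ij}$, and analytic continuation fixes $D_{ij}$. ∎

## APPENDIX B: NETWORKS WITH A PRESCRIBED PATH EXPANSION

For a polynomial $q=\sum q_{\alpha\beta}z^\alpha w^\beta$ and $R>1$, let $\|q\|_R=\sum|q_{\alpha\beta}|R^{|\alpha|+|\beta|}$. The next lemma adapts the standard construction of a shift operator from a positive moment matrix.

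**Lemma 1.** *Let $q$ be real, with $q(0,0)=0$ and $\|q\|_R\le\eta<1$, and let $L\ge\deg q$. There is a finite stable network with*

$$F_{12}(z,w)=q(z,w),\qquad F_{21}(z,w)=q(w,z),\qquad\|A_c\|\le\frac1R\sqrt{\frac{1+\eta}{1-\eta}}.$$

*Its autospectra satisfy $S_{11}=S_{22}\ge1$ and, for given $L$ and $R$, do not depend on $q$.*

*Proof.* Take a real vector space with basis $e_{\alpha,i}$, where $|\alpha|\le L$ and $i=1,2$. Let $m_\alpha=|\alpha|!/\prod_c\alpha_c!$, and define a symmetric bilinear form by

$$(e_{\alpha,i},e_{\beta,i})=\delta_{\alpha\beta},\qquad(e_{\alpha,1},e_{\beta,2})=\frac{q_{\alpha\beta}R^{|\alpha|+|\beta|}}{m_\alpha m_\beta}.$$

The off-diagonal block of its Gram matrix has norm at most $\eta$. The Gram matrix therefore lies between $(1-\eta)I$ and $(1+\eta)I$, and the form is an inner product.

Let $V_c$ map $e_{\alpha,i}$ to $R^{-1}e_{\alpha+1_c,i}$ if $|\alpha|<L$, and to zero otherwise. By the bounds on the Gram matrix, $V_c$ obeys the stated norm bound. The vectors $e_{0,1}$ and $e_{0,2}$ are orthonormal. Complete them to an orthonormal basis, whose elements are the neurons, and let $A_c^{\mathsf T}$ be the matrix of $V_c$ in this basis.

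The operator $\sum_cz_cV_c$ is nilpotent, so the network is stable, and

$$\Big(I-\sum_cz_cV_c\Big)^{-1}e_{0,i}=\sum_{|\alpha|\le L}m_\alpha R^{-|\alpha|}z^\alpha e_{\alpha,i}.$$

By Eq. (3), $F_{ij}$ is the bilinear pairing of two such vectors. This gives the stated $F_{12}$ and $F_{21}$, and

$$F_{11}=F_{22}=\sum_{|\alpha|\le L}m_\alpha^2R^{-2|\alpha|}z^\alpha w^\alpha,$$

which is at least 1 when $w=\bar z$. ∎

Now suppose that Eq. (5) fails for $\alpha$ and $\beta$. Then $\varrho(s)=h(s)^\alpha/h(s)^\beta=B^\beta/B^\alpha$ is a nonconstant rational function, and so is $u(s)=h_1(s)h_1(-s)$. Any two real rational functions are algebraically dependent, so $P(\varrho(s),u(s))\equiv0$ for some nonzero real polynomial $P(x,y)$. After dividing by a power of $y$ we may assume that $P(x,0)\not\equiv0$.

Let $\nu$ be the degree of $P$ in $x$, and set

$$q(z,w)=z_1\,z^{\nu\beta}\,P(z^\alpha/z^\beta,\;z_1w_1).$$

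This is a polynomial, and it satisfies

$$q\big(h(s),h(-s)\big)\equiv0,\qquad q\big(h(s),0\big)\not\equiv0,\qquad q(0,w)\equiv0.\tag{B1}$$

The middle statement holds because $\varrho$ is nonconstant.

Apply Lemma 1 to a small multiple of $q$, with unit rates. By Eq. (4), the resulting network has $S_{12}=0$, $S_{11}=S_{22}$, $D_{12}\not\equiv0$, and $D_{21}=0$. Exchanging the labels 1 and 2 gives the second network of Result 2(a). ∎

## APPENDIX C: PURELY EXCITATORY NETWORKS

We prove Result 2(b). Take $q$ from Eq. (B1), and put $L_2=\deg q$ and $L_1=2L_2$. Let $\mathcal X$ be the finite-dimensional space of real $2\times2$ polynomial matrices such that $X(z,w)=X(w,z)^{\mathsf T}$, $X(0,w)=0$, and row $i$ has degree at most $L_i$ in $z$.

An *input network* is a feedforward set of hidden neurons with nonnegative weights that receives no synapses from outside and projects to neurons 1 and 2. Let $y_{il}(z)$ be the weighted sum of paths from its neuron $l$ to neuron $i$ that leave it only at the last step. We require these paths to have length at most $L_i$. The *kernel* $X_{ij}=\sum_ly_{il}(z)y_{jl}(w)$ then lies in $\mathcal X$.

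The kernels form a convex cone, because we may take disjoint unions and rescale the output weights. This cone spans $\mathcal X$. To see this, connect one source to $i$ by a chain $\alpha$ and to $j$ by a separate chain $\beta$. Give the first synapses weights $a,b\ge0$ and all others weight 1. The kernel is a polynomial in $(a,b)$, and its coefficient of $ab$ is

$$z^\alpha w^\beta e_ie_j^{\mathsf T}+z^\beta w^\alpha e_je_i^{\mathsf T}.$$

These matrices span $\mathcal X$. The cone therefore has an interior point $X^+$.

Write $q(z,0)=\psi_+(z)-\psi_-(z)$, separating the positive and negative coefficients, and let $\epsilon>0$. For each sign, connect neuron 2 to neuron 1 by one chain for each monomial of $\epsilon\psi_\pm$. Give each chain its own hidden relays and equal weights whose product is the coefficient of that monomial. Attach an input network with kernel $X^\pm$, where $X^-$ is still to be chosen. The recorded block of Eq. (3) is

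$$F^\pm=E_\pm(z)\,[I+X^\pm]\,E_\pm(w)^{\mathsf T}+Y^\pm,\qquad E_\pm=\begin{pmatrix}1&\epsilon\psi_\pm\\0&1\end{pmatrix}.$$

Here $Y^\pm\in\mathcal X$ is the contribution of the relays, and it tends to zero with $\epsilon$. We want

$$F^+-F^-=\epsilon\begin{pmatrix}0&q(z,w)\\q(w,z)&0\end{pmatrix}.\tag{C1}$$

The polynomial $q(z,w)-q(z,0)$ vanishes both at $z=0$ and at $w=0$. Equation (C1) is therefore equivalent to

$$E_-X^-E_-^{\mathsf T}=E_+X^+E_+^{\mathsf T}+Y$$

for a matrix $Y\in\mathcal X$ that tends to zero with $\epsilon$. The maps $X\mapsto E_\pm(z)XE_\pm(w)^{\mathsf T}$ preserve $\mathcal X$ and tend to the identity. For small $\epsilon$ the solution $X^-$ is thus close to $X^+$, so it is the kernel of an input network. By Eqs. (B1) and (C1), the two networks have equal recorded spectra and different $D_{12}$.

It remains to realize them as linear Hawkes networks. The required baselines are

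$$\mu_i=\sqrt{r_i}\Big[\sqrt{r_i}-\sum_{c,j}(A_c)_{ij}\sqrt{r_j}\Big].$$

Give rate 1 to the recorded neurons and relays, and let the rates in the input networks decrease sufficiently fast upstream. For small $\epsilon$ all baselines are then positive. ∎

## APPENDIX D: ERROR AND NOISE AMPLIFICATION OF THE INTERPOLATION FORMULA

From here on there is one filter, with $d>0$, and $F_{ab}=[A^a(A^{\mathsf T})^b]_{ij}$. The letter $K$ denotes positive constants that may change from line to line. They never depend on $n$, $p$, $T$, or the network size.

Suppose $\|A\|\le\Lambda$ with $\Lambda\ge1$, and let $x_0=1/(2\Lambda)$. Since $|F_{ab}|\le\Lambda^{a+b}$, the function

$$G_\theta(x)=F_{ij}(xe^{-\mathrm i\theta},xe^{\mathrm i\theta})=\sum_{a,b}F_{ab}\,x^{a+b}e^{-\mathrm i(a-b)\theta}$$

is holomorphic and bounded by 4 on $|x|\le x_0$. The conditions $a+b=p$ and $a-b=p$ force $b=0$, so

$$\int_0^{2\pi}\frac{\mathrm d\theta}{2\pi}\,e^{\mathrm ip\theta}\,[x^p]\,G_\theta=F_{p0}=W_p.\tag{D1}$$

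We have $d\le\mathrm d\theta/\mathrm d\omega\le d+\sum_l\tau_l$. For large $\theta$ it follows that $\rho\asymp\theta^{-k}$ and $-\mathrm d\rho/\mathrm d\theta\asymp\theta^{-k-1}$. The nodes $\rho_m=\rho(\theta+2\pi m)$, for $n\le m<2n$, therefore satisfy

$$\rho_m\le Kn^{-k},\qquad|\rho_m-\rho_l|\ge|m-l|\,n^{-k-1}/K.\tag{D2}$$

For large $n$, the polynomial $\Pi_{n,\theta}$ interpolates $G_\theta$ at these nodes. Hermite's remainder formula gives

$$G_\theta(x)-\Pi_{n,\theta}(x)=\frac1{2\pi\mathrm i}\oint_{|y|=x_0}\frac{G_\theta(y)\,\mathrm dy}{y-x}\prod_m\frac{x-\rho_m}{y-\rho_m}.$$

On $|x|=n^{-k}$ this has modulus at most $K^nn^{-kn}$. By Cauchy's estimate, its $p$th coefficient has modulus at most $K^nn^{-k(n-p)}$. Together with Eq. (D1), this proves Result 3. ∎

We also need the size of $L_{n,p}$. By Eq. (D2) and the inequality $(n-1)!\ge(n/e)^{n-1}$,

$$\prod_{l\ne m}|\rho_m-\rho_l|\ge\Big(\frac{n^{-k-1}}K\Big)^{n-1}\frac{(n-1)!}{2^{n-1}}\ge\Big(\frac{n^{-k}}{2eK}\Big)^{n-1}.$$

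Each Lagrange basis polynomial is thus bounded by $K^n$ on $|x|=n^{-k}$, and its $p$th coefficient by $K^nn^{kp}$. Changing variables from $\theta$ to $\omega$ gives

$$L_{n,p}[f]=\int\mathrm d\omega\,\kappa_{n,p}(\omega)f(\omega),\qquad\int\mathrm d\omega\,|\kappa_{n,p}|\le K^nn^{kp}.\tag{D3}$$

## APPENDIX E: AN ESTIMATOR THAT ATTAINS THE RATE

Divide the recording into $M=\lfloor T/(3\ell)\rfloor$ disjoint intervals $I_m$ of length $3\ell$, with middle thirds $I_m'$. Define

$$U_m=\ell^{-1/2}\!\int_{I_m}\!\mathrm dt\,e^{-\mathrm i\omega t}\xi_1(t),\qquad V_m=\ell^{-1/2}\!\int_{I_m'}\!\mathrm dt\,e^{-\mathrm i\omega t}\xi_2(t),\qquad\hat S(\omega)=\frac1M\sum_mU_m\bar V_m.$$

The mean of $\hat S$ is the Fourier transform of the covariance $S_{12}(t)$ multiplied by a window. The window takes values in $[0,1]$ and equals 1 for $|t|\le\ell$. Choose $\gamma>0$ so small that $g_\gamma=g\int\mathrm dt\,e^{\gamma t}h(t)<1$. Since $h(t)\ge0$ and $|F_{ab}|\le g^{a+b}$,

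$$\int\mathrm dt\,e^{\gamma|t|}\,|S_{12}(t)|\le(1-g_\gamma)^{-2}.$$

The bias is therefore at most $Ke^{-\gamma\ell}$.

The covariance operator of $\xi$ has norm at most $(1-g)^{-2}$. The test functions for different $m$ are orthogonal and have squared norm at most 3. Hence every $M\times M$ matrix of second moments among the $U_m$, the $V_m$, and their conjugates has Frobenius norm at most $3(1-g)^{-2}\sqrt M$. Wick's formula and the Cauchy-Schwarz inequality then bound the variance of $\hat S(\omega)$ by $18(1-g)^{-4}/M$. Taking $\ell=\gamma^{-1}\ln T$ gives

$$\sup_\omega\big\langle|\hat S(\omega)-S_{12}(\omega)|\big\rangle\le K\sqrt{\ln T/T}.\tag{E1}$$

Set $n=\lfloor n_T\rfloor$ and $P=n-\lceil n/\sqrt{\ln n}\rceil$, and use the estimator

$$\hat D_{12}(t)=\sum_{p=1}^P\operatorname{Re}L_{n,p}[\hat S]\;h^{*p}(t).$$

For large $T$ we have $n\le\ln T$, and so $n^{kn}\le T^{1/2}$. The right side of Eq. (E1) is then at most $K^nn^{-kn}$. Each $h^{*p}$ is a probability density, so Eqs. (9), (D3), and (E1) bound the expected error by

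$$K^nn^{-k(n-P)}+\frac{g^{P+1}}{1-g}\le K^ne^{-kn\sqrt{\ln n}}+\frac{g^{P+1}}{1-g}=g^{[1+o(1)]n_T}.$$

This is the upper bound of Result 4. ∎

## APPENDIX F: CONCEALING A LONG CHAIN WITH COMMON INPUT

With a positive delay there is no exact identity like Eq. (6), so we construct an approximate one. Related questions about how small a polynomial can be on an exponential curve are studied in Ref. [14]. Here we must also prescribe the polynomial on the line $w=0$.

**Lemma 2.** *Fix $R>1$ and $0<\epsilon<1/3$. For all large $p$ there is a real polynomial $q_p(z,w)$ with*

$$q_p(z,0)=z^p,\qquad\|q_p\|_R\le R^pe^{o(p)},\qquad\big\|q_p\big(h(\mathrm i\omega),h(-\mathrm i\omega)\big)\big\|_{L^2(\mathrm d\omega)}\le p^{-k(1-2\epsilon)p}.$$

We prove the lemma in the first three subsections and apply it in the fourth.

### 1. Roots and a cutoff function

Let $\Omega=p^{1-\epsilon}$, $\Omega'=p^{1-\epsilon/2}$, and $\rho_0=|h(\mathrm i\Omega)|\asymp\Omega^{-k}$. Consider the annulus $\mathcal A=\{\rho_0/4<|z|<4R\}$. For $z\in\mathcal A$, let $Z(z)$ be the zeros, with multiplicity, of the entire function $e^{-sd}-zB(s)$. These are the solutions of $h(s)=z$. Two bounds hold uniformly in $z$ and in large $p$.

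(i) At most $Kx$ roots have $|s|\le x$, for $x\ge1$. This follows from Jensen's formula centered at $s=-1/\tau_1$. The function equals $e^{d/\tau_1}$ there and is bounded everywhere by $e^{K(1+|s|)}$.

(ii) Roots with $|s|\ge\Omega/2$ satisfy $|\operatorname{Re}s|\le K\ln|s|$. This follows from $d\operatorname{Re}s=-\ln|z|-\ln|B(s)|$.

Fix an integer $m$ with $2m\epsilon\ge2k+3$, and define

$$\chi(s)=\left(\frac{s^{4m}}{s^{4m}+\Omega^{4m}}\right)^{p^2}.$$

For large $p$, bound (ii) places the roots with $|s|\ge\Omega/2$ within angle $\pi/(8m)$ of the imaginary axis, where $\operatorname{Re}s^{4m}\ge0$. At those roots $|s^{4m}+\Omega^{4m}|>|s|^{4m}$, and the same inequality is immediate for $|s|\le\Omega/2$. Hence $\chi$ is holomorphic on the open set $h^{-1}(\mathcal A)$. Using $|1-y^N|\le N|1-y|$ for $|y|\le1$, we find on this set

$$|1-\chi(s)|\le\min\big\{2,\;p^2(\Omega/|s|)^{4m}\big\}.\tag{F1}$$

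Also, $0\le\chi(\mathrm i\omega)\le2^{-p^2}$ for real $|\omega|\le\Omega$.

### 2. A product over the roots

Let $\lambda(s)=B(s)B(-s)$. For $z\in\mathcal A$ define

$$Q(z,u)=\prod_{s\in Z(z)}\big\{1-[1-\chi(s)]\,\lambda(s)\,u\big\}.\tag{F2}$$

Take $|u|\le2R^2$. At most $K\Omega'$ roots have $|s|\le\Omega'$, and each has $|(1-\chi)\lambda u|\le Kp^{2k}$. For the other roots, bound (i) and Eq. (F1), summed over dyadic shells, give

$$\sum_{|s|>\Omega'}|(1-\chi)\lambda u|\le Kp^2\,\Omega^{4m}(\Omega')^{2k+1-4m}\le Kp^{2k+3-2m\epsilon}\le K.$$

The product therefore converges absolutely, with uniformly small tails, and

$$\prod_{s\in Z(z)}\big\{1+|(1-\chi)\lambda u|\big\}\le M_p:=e^{K\Omega'\ln p}=e^{o(p)}.\tag{F3}$$

The function $Q$ is entire in $u$ and holomorphic in $z\in\mathcal A$. To check the latter, note that $h'/h\to-d$ as $|s|\to\infty$. The roots outside a large circle are therefore simple, and they are holomorphic functions of $z$ on one common neighborhood of any given point of $\mathcal A$. The finitely many roots inside the circle enter Eq. (F2) symmetrically, so their product is holomorphic too.

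We have $Q(z,0)=1$ and $Q(\bar z,\bar u)=\overline{Q(z,u)}$. In the expansion $Q=\sum_{l\in\mathbb Z}\sum_{b\ge0}Q_{lb}z^lu^b$, the coefficients are thus real and $Q_{l0}=\delta_{l0}$. Cauchy's estimates give

$$|Q_{lb}|\le M_p\,x^{-l}(2R^2)^{-b}\qquad\text{for every }x\in[\rho_0/2,\,2R].\tag{F4}$$

### 3. The approximate identity

Multiply $Q$ by $z^p$, discard the remaining negative powers of $z$, and set $u=zw$:

$$q(z,w)=\sum_{l\ge-p}\sum_{b\ge0}Q_{lb}\,z^{p+l}(zw)^b.$$

Then $q(z,0)=z^p$. Using Eq. (F4) with $x=2R$ for $l\ge0$ and $x=\rho_0/2$ for $l<0$ gives $\|q\|_R\le6M_pR^p$.

Now put $z=h(\mathrm i\omega)$ and $w=\bar z$, so that $u=|z|^2=1/\lambda(\mathrm i\omega)\le1$. There are two ranges of frequency.

If $|\omega|\le\Omega$, then $\rho_0\le|z|\le1$ and $\mathrm i\omega\in Z(z)$. The corresponding factor of Eq. (F2) equals $\chi(\mathrm i\omega)$, so $|Q|\le M_p2^{-p^2}$ by Eq. (F3). By Eq. (F4) with $x=\rho_0/2$, the discarded terms have total modulus at most $M_p(\rho_0/2)^p$. Hence

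$$|q|\le M_p\big(2^{-p^2}+\rho_0^{\,p}\big).$$

If $|\omega|>\Omega$, then $|z|\le\rho_0$, and we bound the retained terms directly. Equation (F4) with $x=2\rho_0\le1$ gives

$$|q|\le|z|^p+2M_p(2\rho_0)^p|z|^2\le3M_p(2\rho_0)^{p-1}|h(\mathrm i\omega)|.$$

Since $h(\mathrm i\omega)$ is square integrable, the two bounds give an $L^2$ norm of at most $p^{-k(1-\epsilon)p}e^{O(p)}$.

Finally, the coefficients of $q$ are absolutely summable, and each of its monomials is bounded by $|h(\mathrm i\omega)|$ on the curve. Truncating at a sufficiently high degree thus changes the $L^2$ norm arbitrarily little, and it does not increase $\|q\|_R$. This proves Lemma 2. ∎

### 4. Two networks that cannot be distinguished

We use Le Cam's two-point method [15]. Fix $R>1/g$, and choose $0<\eta<1$ with $R^{-1}\sqrt{(1+\eta)/(1-\eta)}\le g$. Put $a_p=\eta/\|q_p\|_R$, so that $R^{-p}e^{-o(p)}\le a_p\le1$.

Apply Lemma 1, with the same $L$, to the polynomials $0$ and $a_pq_p$. Both networks have $\|A\|\le g$, and their recorded autospectra coincide. Their responses are $D_{12}=0$ and $D_{12}=a_ph^{*p}$, whose time integrals differ by $a_p$.

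Let $\Sigma_0$ and $\Sigma_1$ be the covariance operators of the two recordings on $L^2([0,T];\mathbb R^2)$. Lemma 1 gives $\Sigma_0\ge I$. Parseval's identity and Lemma 2 bound the Hilbert-Schmidt norm of the difference:

$$\|\Sigma_1-\Sigma_0\|_{\mathrm{HS}}^2\le\frac T\pi\,p^{-2k(1-2\epsilon)p}.\tag{F5}$$

Choose $p=\lceil n_T/(1-3\epsilon)\rceil$. Then

$$2k(1-2\epsilon)\,p\ln p=[1+o(1)]\,\frac{1-2\epsilon}{1-3\epsilon}\,\ln T,$$

so the right side of Eq. (F5) tends to zero.

Let $x_l$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Then $\sum_lx_l^2\to0$. For large $T$, the Kullback-Leibler divergence of the two Gaussian laws is

$$\tfrac12\sum_l[x_l-\ln(1+x_l)]\le\tfrac12\sum_lx_l^2\to0.$$

By Pinsker's inequality, their total variation distance $v$ also tends to zero.

For any estimator of the integrated response, the triangle inequality shows that the two expected absolute errors sum to at least $a_p(1-v)$. Therefore $\mathcal E(T)\ge a_p(1-v)/2$, and

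$$\liminf_{T\to\infty}\frac{\ln\mathcal E(T)}{n_T}\ge-\frac{\ln R}{1-3\epsilon}.$$

Letting $\epsilon\to0$ and $R\to1/g$ gives the lower bound and completes the proof of Result 4. ∎

---

[1] R. Kubo, Rep. Prog. Phys. **29**, 255 (1966).

[2] T. Liang and B. A. W. Brinkman, Phys. Rev. E **109**, 044404 (2024).

[3] A. G. Hawkes, Biometrika **58**, 83 (1971).

[4] E. Bacry and J.-F. Muzy, IEEE Trans. Inf. Theory **62**, 2184 (2016).

[5] B. Lindner, Phys. Rev. Lett. **129**, 198101 (2022).

[6] B. Cessac, I. Ampuero, and R. Cofré, Entropy **23**, 155 (2021).

[7] M. Baldovin, F. Cecconi, and A. Vulpiani, Phys. Rev. Research **2**, 043436 (2020).

[8] J. Jung and K. Lee, arXiv:2610.19428.

[9] M. Tyloo, R. Delabays, and P. Jacquod, Chaos **31**, 103117 (2021).

[10] A. J. Wakhloo and S. Mizera, arXiv:2611.21592.

[11] G. K. Ocker, K. Josić, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **13**, e1005583 (2017).

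[12] V. Pernice, B. Staude, S. Cardanobile, and S. Rotter, PLoS Comput. Biol. **7**, e1002059 (2011).

[13] J. Trousdale, Y. Hu, E. Shea-Brown, and K. Josić, PLoS Comput. Biol. **8**, e1002408 (2012).

[14] D. Coman and E. A. Poletsky, Proc. Amer. Math. Soc. **131**, 879 (2003).

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
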